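# The Price of Inexact Local Clocks in Dynamic Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent algorithms track the player-optimal stable matching (POSM) under unannounced arrivals and departures without a global clock. They still assume that every local clock counts rounds exactly. We determine the cost of dropping this assumption, measured by the expected number of rounds in which the matching is not the POSM. In our model a player may *stall*: it repeats its last proposal without noticing that a round has passed.

Fix $K\ge3$ arms, a total of $N\ge 3$ players, and a stall rate $\rho\in(0,1/4]$, and let every arm accept its best proposer. Under independent random stalls, the optimal worst-case cost over a known horizon $T$ is $\tilde\Theta(T^{4/7})$. Under adversarial stalls it is $\tilde\Theta(T^{2/3})$. Both rates persist when the two sides learn their preferences, provided that the minimum utility gap is known and the arms use UCB. For known preferences, random stalls, a fixed schedule and an unknown horizon, the optimal exponent is $1/4$, whereas exact clocks allow logarithmic cost. The lower bounds need three players and one departure, and allow unlimited memory and shared randomness.

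## 1. Introduction

In a decentralized matching market, a departure can change the POSM without affecting anything that the remaining players observe. They must therefore keep testing a matching that is usually correct. Gao et al. (2026) posed this problem for learning agents with no global clock. For a fixed schedule of arrivals and departures, they obtained regret $\tilde O(T^{1-1/K})$ and conjectured that this is nearly tight. Chen et al. (2026) then reduced the dependence on $T$ to $O(\log T)$, even for the number of rounds spent away from the POSM.

In both papers, local clocks differ only by constant offsets. Players who synchronize once can then keep appointments arbitrarily far in the future. Real agents miss events and real oscillators drift, which leads to our question: how far can these guarantees be pushed when local clocks are inexact?

The difficulty is that some departures can be detected only when two players leave their arms in the same round. Neither player can sense the other's clock between such meetings, so each meeting requires a costly search. Repairing the matching may then require all $K$ players to act together, which is the source of the exponent $1-1/K$ in Gao et al. We show that the first obstacle is unavoidable and that the second does not affect the exponent.

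The table gives the optimal mismatch cost for fixed $K\ge3$ and $3\le N\le T/3$, with known preferences and arms that accept their best proposer.

| Clocks | Worst case, tuned to $T,N,\rho$ | Fixed schedule, unknown $T$ |
|---|---|---|
| Exact | $\tilde\Theta(\sqrt{NT})$ | $O(\log T)$ (Chen et al.) |
| Random stalls | $\tilde\Theta(\sqrt{NT}+\rho^{1/7}N^{3/7}T^{4/7})$ | exponent $1/4$ for every $\rho>0$ |
| Adversarial stalls | $\tilde\Theta(\sqrt{NT}+\rho^{1/3}N^{1/3}T^{2/3})$ | not determined here |

Thus any fixed positive rate of random stalls turns logarithmic cost into polynomial cost, and raises the worst-case cost above $\sqrt T$. For fixed $N$ and a known utility gap, the first column also holds under two-sided learning with UCB arms.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 give the lower bounds and the matching algorithm. All proofs are in the appendices.

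## 2. Related Work

**Matching under Arrivals and Departures.** Our market is that of Gao et al. (2026), which extends the matching bandits of Liu et al. (2020). The closest work is Chen et al. (2026). We adopt their mismatch cost and the outline of their protocol: the top player of a distinguished "bus" arm gathers the others, everyone runs deferred acceptance, and the result is replayed. Their calibration of replay lengths uses exact round counts. They also prove a trade-off between recovery and maintenance, in a market where one player's probe reveals the departure. In our market no such probe does.

Square-root bounds are familiar from multi-player bandits with changing populations (Rosenski et al., 2016; Fan et al., 2025). Shah et al. (2024) give a time-homogeneous rule that selects the POSM of a static market in the long run.

**Rendezvous with Imperfect Clocks.** Random activation is a standard model of asynchrony (Blume, 1993; Boyd et al., 2006). Two radios with an unknown offset of at most $n$ need $\Theta(\sqrt n)$ active slots to meet (Bradonjić et al., 2012). Kindt & Chakraborty (2021) give related duty-cycle bounds. Lemma A.2 is a probabilistic form of this counting argument. We show that stable matching forces such rendezvous repeatedly, and we control all time scales at once against adaptive protocols. Our algorithm's periodic listening is the preamble-sampling idea of sensor networks (El-Hoiydi & Decotignie, 2004).

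**Interrupters.** Our hard market is the classical example in which deferred acceptance is inefficient because of an *interrupter* (Kesten, 2010). We rank the interrupter last at its own arm, which hides its departure.

## 3. The Model

There are $K\ge2$ arms and at most $N$ players in total. Entries and departures are fixed in advance and unannounced. At most $K$ players are active at once, and $T_{\rm stable}$ denotes the time of the last change. In every round each active player proposes to one arm, and each arm that has proposers accepts one of them. A player observes only whether it was accepted and, if so, its own utility.

**Preferences and Arms.** Both sides have strict preferences, given by mean utilities in $[0,1]$ whose gaps are at least $\Delta$. Realized utilities are independent samples in $[0,1]$. An arm *errs* if it accepts someone other than its best proposer. *Informed* arms never err. *UCB* arms follow Gao et al. (2026, Section 5.1): they accept the proposer with the largest upper confidence bound, with ties broken in a fixed order.

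We use two properties of UCB arms.

1. A player's index at an arm depends only on the time and on that pair's samples.
2. The expected number of errors is $O(NK\Delta^{-2}\log(KT))$.

The second property is standard. While the confidence bounds hold, a wrongly accepted player has confidence radius at least $\Delta/2$, which allows $O(\Delta^{-2}\log(KT))$ errors per pair. The bounds fail in $O(1)$ expected rounds (Gao et al., 2026, Definition B.1).

**Inexact Clocks.** In each round a player either *ticks* and acts normally, or *stalls*. A stalled player repeats its previous proposal, observes nothing, and keeps its state, so it can count only its ticks. A newcomer's previous proposal is taken to be $a_1$. For $\rho\in[0,1/4]$ we consider two models.

- **Random stalls.** Each player stalls in each round independently with probability $\rho$.
- **Adversarial stalls.** The pattern is fixed in advance, and each player stalls at most $\rho n+1$ times in any $n$ consecutive rounds.

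Random stalls with $\rho=0$ give the model of the earlier papers.

**Mismatch and Regret.** Let $m_t^*$ be the POSM of the players active in round $t$ (Gale & Shapley, 1962). The *mismatch cost* $\mathrm{Mis}(T)$ is the expected number of rounds $t\le T$ whose realized matching differs from $m^*_t$. A player's *regret* is its expected total utility shortfall relative to the matchings $m_t^*$, and it is at most $\mathrm{Mis}(T)$. Our worst-case bounds are expressed through

$$
\phi(x)=\begin{cases}\max\{\sqrt x,\ \rho^{1/7}x^{4/7}\}&\text{for random stalls,}\\ \max\{\sqrt x,\ \rho^{1/3}x^{2/3}\}&\text{for adversarial stalls.}\end{cases}
$$

## 4. Lower Bounds from a Hidden Departure

### 4.1. Construction Overview

Let $K\ge3$. Three players enter in round 1, with the following preferences.

| Players | Arms |
|---|---|
| $p_1:\ a_2\succ a_1\succ\cdots$ | $a_1:\ p_1\succ q\succ p_2$ |
| $p_2:\ a_1\succ a_2\succ\cdots$ | $a_2:\ p_2\succ p_1\succ q$ |
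| $q:\ a_1\succ a_3\succ\cdots$ | $a_k:\ p_1\succ p_2\succ q$ for $k\ge3$ |

In the instance $\mathcal I_\infty$ nobody leaves. In $\mathcal I_\tau$, player $q$ is absent from round $\tau$ on.

With $q$ present, deferred acceptance assigns $p_1,p_2,q$ to $a_1,a_2,a_3$. No stable matching gives $p_1$ or $p_2$ a better arm, and $a_i$ ranks $p_i$ first for $i=1,2$. Hence every stable matching assigns $p_i$ to $a_i$. Without $q$, the POSM swaps the arms of $p_1$ and $p_2$.

We say that $p_i$ is *away* when it does not propose to $a_i$. A *meeting* is a round in which both $p_1$ and $p_2$ are away. With $q$ present, every round in which either is away is unstable. With $q$ absent, every round without a meeting is a mismatch.

### 4.2. Cost Analysis

Both theorems allow the players to share randomness and to know everything about the instance except $\tau$ and the stall pattern.

**Theorem 4.1.** *Let $K\ge3$ and let the arms be informed. Every protocol satisfies the following, with a suitable stall pattern in the adversarial model.*

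*(a) For $T\ge8$, either $\mathcal I_\infty$ has at least $\phi(T)/1000$ unstable rounds in expectation, or some $\mathcal I_\tau$ has $\mathrm{Mis}(T)\ge\phi(T)/5$ and gives $p_1$ regret at least $\Delta\phi(T)/5$.*

*(b) For $3\le N\le T/3$, some instance with at most $N$ players has $\mathrm{Mis}(T)\ge N\phi(T/N)/5000$.*

*Both parts also hold for UCB arms when $K,N,\Delta$ are fixed and $T$ is large enough.*

**Theorem 4.2.** *Let $K\ge3$, let the arms be informed, and let stalls be random with $\rho>0$. Suppose that a protocol does not depend on $T$ and has $O(T^\alpha)$ expected unstable rounds on $\mathcal I_\infty$, for some $\alpha<1/4$. Then for some fixed $\tau$, both $\mathrm{Mis}(T)$ and the regret of $p_1$ on $\mathcal I_\tau$ are $\Omega(T)$.*

The proofs are in Appendix A. For intuition, suppose that the players meet every $D$ rounds. Random stalls separate their clocks by about $\sqrt{\rho D}$, so each meeting costs about $(\rho D)^{1/4}$ rounds away. A departure goes unnoticed for about $D$ rounds. Balancing $T(\rho D)^{1/4}/D$ against $D$ gives $\rho^{1/7}T^{4/7}$. Even one meeting after a gap of order $T$ costs $(\rho T)^{1/4}$.

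These theorems constrain stability and regret together. They do not bound player regret alone, since $p_1$ and $p_2$ could swap forever and accept an unstable matching.

## 5. Algorithm for Inexact Clocks

### 5.1. Algorithm Overview

We call $a_1$ the *bus*, and the active player it ranks highest the *root*. Each player groups its ticks into *blocks* of $b$ ticks and changes mode only between blocks. At every tick, in every mode, it draws a fresh uniformly random arm $\xi$. A block is *clean* if, during the block, the player is accepted by every arm and is never rejected by the bus.

---

**Algorithm 1** Flicker-DA, for one player, with parameters $b,\ell,w,g$. A newcomer starts in WAIT.

**WAIT.** Propose $\xi$ at each tick. At the end of a block:

- If the bus never accepted the player in this block, set $\mathit{flag}\leftarrow0$ and go to MATCH.
- If this completes $70K$ consecutive clean WAIT blocks, set $\mathit{flag}\leftarrow1$ and go to CALL.

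**CALL.** Propose to the bus for 4 blocks, then go to MATCH.

**MATCH.** Set a pointer to the favorite arm, and propose to the pointer's arm for 26 blocks. During the last 18 blocks, move the pointer one place down after each rejection, if possible. Then set $\mathit{home}$ to the pointer's arm and go to SLEEP.

**SLEEP.** Let $c$ count the ticks of this sleep. Its $j$-th block ($j\ge1$) is a *probe* if $g$ divides $j$ and the block starts with $c\le w$ or $c\ge\ell-w$. Propose to the bus during a probe and to $\mathit{home}$ otherwise. Go to WAIT at the end of a block if any of the following holds:

1. An arm other than the bus rejected the player in this block.
2. The block was spent at the bus, and the outcome changed between consecutive ticks at least $2K$ times.
3. Either $c\ge\ell$ and $\mathit{flag}=1$, or $c\ge3\ell$.

---

**Flicker.** Sleepers change arms at most once per block, whereas waiting players redraw their arms at every tick. Rapidly changing outcomes at the bus therefore show that someone is awake. Sleepers cannot produce this signal by accident.

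**Gathering.** In normal operation the root wakes first and stays awake. The others sample the bus sparsely around the expected time and join one at a time. The algorithm never waits for $K$ probes to coincide.

### 5.2. Cost Analysis

**Theorem 5.1.** *Suppose that players know their preferences, arms are informed, and $N\le T$. In either stall model, Algorithm 1 tuned to $K,T,N,\rho$ satisfies, for every schedule,*

$$\mathrm{Mis}(T)=O\big(K^5\log^2(KT)\cdot N\phi(T/N)\big).$$

**Theorem 5.2.** *Suppose instead that players must learn their preferences, they know $\Delta$, and arms use UCB. With the ranking rule of Appendix C, the same algorithm satisfies*

$$\mathrm{Mis}(T)=O\big(K^5\Delta^{-2}\log^3(KT)\cdot N\phi(T/N)\big).$$

**Theorem 5.3.** *Suppose that players know their preferences, arms are informed, and stalls are random. With parameters that depend only on $K$ and the player's own tick count, Algorithm 1 satisfies*

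$$\mathrm{Mis}(T)\le C(K,T_{\rm stable})+O\big(K^4T^{1/4}\log^2(KT)\big),$$

*where the first term does not depend on $T$.*

The proofs are in Appendices B and C. With fixed parameters, the algorithm recovers from any state in $O(K\ell)$ rounds. Each later cycle lasts at least $\ell$ rounds, and its cost is roughly the square root of the clock error accumulated during the cycle.

## 6. Conclusion and Future Directions

Logarithmic-cost tracking of the POSM depends on exact local clocks. Under random stalls, the optimal exponent is $4/7$ in the worst case and $1/4$ for a fixed schedule with known preferences. Under adversarial stalls, the worst-case exponent is $2/3$. These exponents are the same for every $K\ge3$.

**Future Directions.** We have not optimized the dependence on $K$ or $\Delta$, and Theorem 5.3 does not cover learning. The optimal player regret without any stability requirement remains open under stalls. So does the cost when arms may reject players on purpose to send signals.

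## A. Proofs of Theorems 4.1 and 4.2

Run $\mathcal I_\infty$ and $\mathcal I_\tau$ with the same coins, stalls and tables of utility samples. The *solo run* of $p_i$ from round $\tau$ is its continuation under a fixed feedback rule: it is rejected by $a_{3-i}$ and accepted by every other arm.

**Lemma A.1** (No Information between Meetings). *With informed arms, in both instances, the proposals of $p_1,p_2$ agree with their solo runs up to and including the first meeting at or after $\tau$.*

*Proof.* Consider a round without a meeting. At $a_i$, player $p_i$ is ranked first and is accepted. If $p_i$ is away, then $p_{3-i}$ is at $a_{3-i}$, so that arm would reject $p_i$. At any remaining arm, the only possible rival is $q$, who is ranked last. The feedback therefore follows the fixed rule, and the claim follows by induction on rounds. ∎

Number the rounds from $\tau$ on as $t=1,2,\dots$, and let $Z_i(t)$ count the ticks of $p_i$ in the first $t$ of them. Let $y_i(j)$ indicate that $p_i$ is away at the $j$-th tick of its solo run, with $y_i(0)$ referring to the proposal before $\tau$. In round $t$ of the solo run, $p_i$ is away exactly when $y_i(Z_i(t))=1$. Since stalls are unobserved, $y_i$ does not depend on the stalls from $\tau$ on.

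For a power of two $L$, let $\kappa(L)$ be an upper bound on $\Pr(Z_1(t)=j)$ for all $j$ and all $t\in(L/2,L]$. This probability is conditional on $y_1,y_2,Z_2$ and the history before $\tau$. Let $B(L,v)$ be the event that the solo runs meet at some $t\in(L/2,L]$, with each player away in at most $v$ of the first $t$ rounds.

**Lemma A.2** (Cheap Meetings Are Unlikely). *We have $\Pr(B(L,v))\le2v^2\kappa(L)$. If $v<1$, then $B(L,v)$ is empty.*

*Proof.* The second claim is immediate, so let $v\ge1$ and condition as above. The round $t$ must be one of the first $\lfloor v\rfloor$ rounds in which $p_2$ is away. The process $Z_1$ skips no positive integer, so $Z_1(t)$ must be $0$ or one of the first $\lfloor v\rfloor$ positive indices at which $y_1=1$. This leaves at most $v(v+1)\le2v^2$ pairs $(t,j)$, each of probability at most $\kappa(L)$. ∎

For a power of two $D$ and $0<\beta\le1/4$, put

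$$\Sigma(\beta,D)=\sum_{L=1,2,4,\dots,D}\Pr(B(L,\beta L)).$$

By Lemma A.2, this sum is zero when $\beta D<1$.

**Lemma A.3** (Clock Dispersion). *Let $\rho>0$.*

*(a) Under random stalls we may take $\kappa(L)=\sqrt{2/(\rho L)}$, and $\Sigma(\beta,D)\le5\beta^2D^{3/2}/\sqrt\rho$.*

*(b) For each $D$ there is a distribution on adversarial patterns under which $\Sigma(\beta,D)\le220\beta^2D/\rho$ for every $\tau$.*

*Proof.* (a) The variable $Z_1(t)$ is binomial. On $[-\pi,\pi]$ its characteristic function has modulus

$$\big(1-4\rho(1-\rho)\sin^2(\theta/2)\big)^{t/2}\le e^{-2t\rho(1-\rho)\theta^2/\pi^2}.$$

By Fourier inversion, each atom is at most $\sqrt{\pi/(8t\rho(1-\rho))}\le1/\sqrt{\rho t}$. Apply Lemma A.2 and sum the geometric series, using $2\sqrt2/(1-2^{-3/2})<5$.

(b) Only $p_1$ stalls. For every aligned dyadic interval $I$ of global rounds with $|I|\le D$, draw an independent uniform $U_I\in[0,1]$. For each global round $s$, set

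$$r(s)=\frac\rho4\sum_{I\ni s}\sqrt{|I|/D}\;U_I\ \le\ \rho.$$

Let $p_1$ stall in round $s$ when the integer part of $r(1)+\dots+r(s)$ increases. Any $n$ consecutive rounds then contain at most $\rho n+1$ stalls.

Only scales $L\ge1/\beta\ge4$ contribute to $\Sigma$. For $t>L/2$, the first $t$ rounds from $\tau$ contain an aligned interval $I$ of length $L/4$. The variable $U_I$ is independent of the history before $\tau$, of $y_1,y_2,Z_2$, and of the other $U_{I'}$. Given all of these, the cumulative sum at the end of the $t$ rounds is uniform on an interval of length $\rho L^{3/2}/(32\sqrt D)$. We may therefore take $\kappa(L)=32\sqrt D/(\rho L^{3/2})$. Lemma A.2 and $64/(1-2^{-1/2})<220$ finish the proof. ∎

Call a round of $\mathcal I_\infty$ *costly* if $p_1$ or $p_2$ is away, and let $U(T)$ be the expected number of costly rounds up to $T$. Call $\tau$ *heavy* if some interval $[\tau,\tau+t-1]\subseteq[1,T]$ contains more than $\beta t$ costly rounds.

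**Lemma A.4** (Few Heavy Times). *The expected number of heavy times is at most $U(T)/\beta$.*

*Proof.* This is the covering argument of Riesz's rising-sun lemma. Take the first heavy time and an interval witnessing it, then repeat after the end of that interval. The chosen intervals are disjoint and cover all heavy times. Each has a density of costly rounds above $\beta$. ∎

Suppose that $\tau$ is not heavy and that the window $[\tau,\tau+D-1]\subseteq[1,T]$ contains a meeting. By Lemma A.1, the first such meeting witnesses $B(L,\beta L)$ for some $L\le D$. Hence, in both instances,

$$\Pr(\text{the window contains a meeting})\le\Pr(\tau\text{ is heavy})+\Sigma(\beta,D).\tag{1}$$

**Combining the auxiliary results.**

*Proof of Theorem 4.1.* (a) Write $\phi=\phi(T)$, so that $\phi\le T/2$. Let $D$ be the largest power of two not exceeding $\phi$, and set $\beta=\phi/(50T)$. In the adversarial model, draw the pattern from Lemma A.3(b), with no stalls if $\rho=0$. Costly rounds are unstable, so we may assume $U(T)\le\phi/1000$.

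By Lemma A.4, there are at most $T/20$ heavy times in expectation. Since $\lfloor T/2\rfloor\ge4T/9$, a uniformly random $\tau\in\{2,\dots,\lfloor T/2\rfloor+1\}$ is heavy with probability less than $1/8$.

If $\phi=\sqrt T$, then $\beta D<1$ and $\Sigma=0$. Otherwise, Lemma A.3 gives $\Sigma\le5/2500$ for random stalls and $\Sigma\le220/2500$ for adversarial stalls. By (1), the window is free of meetings with probability at least $3/4$. Fix a $\tau$ for which this probability is at least $1/2$.

In $\mathcal I_\tau$, let $X$ be the number of rounds from $\tau$ on without a meeting, minus the number of costly rounds before $\tau$. Then

$$\mathbb E X\ge D/2-\phi/1000\ge\phi/5,$$

and $\mathrm{Mis}(T)\ge\mathbb EX$. Let $\gamma\ge\Delta$ be the gap between $a_2$ and $a_1$ for $p_1$. Before $\tau$, this player gains at most $\gamma$ over its POSM utility per costly round, and nothing otherwise. From $\tau$ on it never gains, and it loses at least $\gamma$ in every round without a meeting. Its regret is therefore at least $\gamma\,\mathbb EX$. In the adversarial model, averaging yields a fixed pattern for whichever alternative holds.

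(b) Split the horizon into $\lfloor N/3\rfloor\ge N/5$ intervals, each of length at least $\max\{8,T/N\}$. Use three fresh players in each interval and apply (a) to it. The choice made in one interval does not affect the others, so the costs add.

*UCB arms.* Since $D\le T^{2/3}$, the random window contains an arm error in $\mathcal I_\infty$ with probability $O(K\Delta^{-2}T^{-1/3}\log(KT))$. This is below $1/4$ for large $T$. Lemma A.1 holds in $\mathcal I_\infty$ until the first error. Hence, for some $\tau$, the window has neither an error nor a meeting with probability at least $1/2$.

On this event, $p_1$ and $p_2$ have the same proposals, feedback and indices in both instances throughout the window. Indeed, by induction, a contest between them is decided by the same indices, and when they propose to different arms both are accepted. The rest of (a) is unchanged. Part (b) follows as before, since the indices of fresh players do not depend on earlier intervals. ∎

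*Proof of Theorem 4.2.* Choose $\alpha'$ with $\max\{\alpha,0\}<\alpha'<1/4$, and let $n$ be a large power of two. Apply Lemma A.4 with horizon $3n$ and $\beta=n^{\alpha'-1}$. The expected number of heavy times is $o(n)$, so some $\tau\in(n,2n]$ is heavy with probability $o(1)$. By (1) and Lemma A.3(a), a meeting occurs in the first $n$ rounds from $\tau$ with probability at most

$$o(1)+5n^{2\alpha'-1/2}/\sqrt\rho=o(1).$$

Now let $L\ge2n$ be a power of two, and suppose that the first meeting has index in $(L/2,L]$. Then either $B(L,L^{\alpha'})$ occurs, or $[1,2L]$ contains more than $L^{\alpha'}$ costly rounds. By Lemma A.2 and Markov's inequality, this has probability

$$O\big(L^{2\alpha'-1/2}/\sqrt\rho+L^{\alpha-\alpha'}\big).$$

The sum over all such $L$ is $o(1)$. So for one fixed large $n$, with probability at least $1/2$ there is no meeting from $\tau$ on. The variable $X$ of the previous proof then has $\mathbb EX\ge(T-\tau)/2-\tau$, which proves both claims. ∎

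## B. Proof of Theorem 5.1

### B.1. The Good Event

Set

$$\Lambda=\lceil6\ln(KT)\rceil,\qquad\lambda=100\Lambda,\qquad J=2\lambda K^2\Lambda,\qquad b_T=2KJ=400K^3\Lambda^2.$$

Let $\delta(n)=2\sqrt{2\rho n\Lambda}+2\Lambda$ for random stalls, and $\delta(n)=\rho n+1$ for adversarial stalls. In any round, $\xi_x$ denotes the arm that player $x$ drew at its latest tick.

**Lemma B.1** (Good Event). *With probability at least $1-T^{-4}$, the following hold in $[1,T]$.*

*(G1) In any $n\ge\lambda$ consecutive rounds of its life, a player ticks at least $2n/3$ times. Over any $n$ consecutive rounds in which two players are active, their tick counts differ by at most $\delta(n)$.*

*(G2) Consider any $J$ consecutive rounds with a constant population, any active player $x$, and any arm $a$. At some tick of $x$ in these rounds, $\xi_x=a$ and $\xi_z\ne a$ for all $z\ne x$. For each active $y\neq x$, there is also a tick of $x$ with $\xi_x=\xi_y=a$.*

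*Proof.* For adversarial stalls, (G1) is immediate. For random stalls, Bernstein's inequality puts a given stall count within $\sqrt{2\rho n\Lambda}+\Lambda$ of $\rho n$, except with probability $2e^{-\Lambda}$. This deviation is at most $n/12$ when $n\ge\lambda$. There are at most $KT^2$ counts to consider.

Condition on stalls satisfying (G1). Cut the $J$ rounds into $K^2\Lambda$ spans of length $2\lambda$, and choose a tick of $x$ in the second half of each. By that tick, every player has redrawn within the span, so the spans give independent trials. Each required pattern has probability at least $K^{-2}$ per trial, so it is missed with probability at most $e^{-\Lambda}$. The total failure probability is at most $(2KT^2+K^3T)e^{-\Lambda}\le T^{-4}$. ∎

This event does not depend on the players' modes, so the remaining analysis is deterministic. A block occupies the rounds from its first tick until the next block begins. An interval is *calm* if the population and the players' rankings are fixed in it and no arm errs.

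Lemmas B.2–B.4 take place in a calm interval, and their conclusions hold for as long as it lasts. They assume (G1), (G2), and a number $b\ge2KJ$ such that **every block has at least $b$ ticks and lasts at most $2b$ rounds**. By (G1), this holds whenever all block sizes lie in $[b,4b/3]$.

### B.2. Recovery

A *call* is a time at which the root enters CALL. It is *valid* if the $70K$ clean blocks before it lie in the calm interval. By (G2), the bus accepts the root in each of its WAIT blocks. So once the root starts a WAIT block, it waits until it calls.

**Lemma B.2** (Gathering). *Let $x$ be a player other than the root. Suppose that everyone whom the bus prefers to $x$ is waiting throughout $[s,t)$, and consider the blocks of $x$ contained in $[s,t)$.*

*(a) A WAIT block is not clean and is followed by a WAIT block. A SLEEP block spent at the bus is also followed by a WAIT block.*

*(b) If at most $H$ of these blocks are SLEEP blocks, then $x$ waits throughout $[s+2(H+31)b,\ t)$.*

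*Proof.* Suppose that $x$ is waiting or sitting at the bus. By (G2), any $J$ rounds contain a tick at which the bus accepts $x$, because no better player is there. They also contain a tick at which the bus rejects $x$, because the root is there. This proves the claim for WAIT blocks. A block contains $2K$ disjoint spans of $J$ rounds, so a sleeper at the bus sees at least $2K$ changes and wakes.

For (b), the first full block starts within $2b$ rounds of $s$. By (a), the blocks from then on consist of at most 30 CALL or MATCH blocks, then one run of SLEEP blocks, then only WAIT blocks. ∎

**Lemma B.3** (A Valid Call Restores the POSM). *Let $t$ be a valid call, and let $m^*$ be the POSM for the rankings in use.*

*(a) All players wait throughout $[t-70b,t)$.*

*(b) If $g\ge40$, every player $x$ enters SLEEP during $[t+26b,t+60b]$ with home $m^*(x)$, and only the root has flag 1.*

*Proof.* (a) Apply Lemma B.2 to the players in the bus's order, starting at the beginning of the root's $70K$ clean blocks. We claim that $H=4$ works for each player $x$. A SLEEP block at the bus wakes $x$. Suppose instead that $x$ sleeps at another arm $a$.

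- If $a$ prefers the root to $x$, then (G2) gives a rejection, which wakes $x$.
- If $a$ prefers $x$, then four consecutive blocks at $a$ would contain a whole block of the root. That block would not be clean, which is impossible.

Each player therefore adds at most $70b$ rounds. There are at most $K-1$ such players, and the clean blocks last at least $70Kb$ rounds.

(b) The root occupies the bus throughout $[t,t+4b)$. Consider another player's block that contains round $t-1$. The preceding block was not clean, so the player cannot enter CALL at the end of this one. If it does not enter MATCH then, its next block lies in $[t,t+4b)$ and has no acceptance at the bus. Hence it enters MATCH during $[t,t+4b]$ with flag 0. The root enters MATCH by $t+8b$.

It follows that no pointer moves before $t+8b$, all pointers are free to move from $t+24b$, and all MATCH modes end during $[t+26b,t+60b]$. Since $g\ge40$, no probe begins before $t+65b$. It remains to check deferred acceptance from $t+8b$ on, in the presence of stalls.

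*No pointer falls below the player's POSM arm.* Otherwise, consider the first pointer to do so, that of $x$. Then $m^*(x)$ rejected $x$ for some better player $y$. This $y$ was proposing at or above its own pointer, so it prefers $m^*(x)$ to $m^*(y)$. The pair $(y,m^*(x))$ blocks $m^*$, a contradiction.

*The best proposer at an arm never gets worse.* A player leaves an arm only after a rejection there. By induction, a better proposer is still present when it leaves.

*The pointers settle by $t+25b$.* They move fewer than $K^2$ times in total. So one of the first $K^2$ spans of $2\lambda$ rounds after $t+24b$ contains no move. In the second half of that span, every player proposes to its pointer's arm, ticks, and is accepted. The pointers are then distinct and do not move again. Note that $2\lambda K^2\le b$.

By the second property, the resulting matching is stable. By the first, it is at least as good as $m^*$ for every player. Hence it equals $m^*$. ∎

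With fixed parameters and $\ell\ge40b$, these lemmas give the following recovery bound.

$$\text{For an absolute constant }C,\text{ any }CK\ell\text{ consecutive calm rounds contain a valid call.}\tag{2}$$

To see this, note that a sleep has at most $H=3\ell/b+1$ blocks. So the root starts a WAIT block within $O(\ell)$ rounds. Unless it calls earlier, Lemma B.2, applied in the bus's order, makes everyone wait within $O(K\ell)$ further rounds. By (G2), the root's subsequent blocks are clean, and it calls within $O(Kb)$ more rounds. Repeating the argument gives a second call, whose clean blocks all lie in the interval.

### B.3. Maintenance

A *cycle* runs from a valid call to the next call, which is then also valid. Let $t_0$ be the time at which rule 3 would end the root's sleep in the cycle. The next lemma lets the parameters vary between sleeps, as Theorem 5.3 requires.

**Lemma B.4** (Cost of a Cycle). *Suppose that all sleeps in a cycle use $g\in[\bar g,2\bar g]$ and $w\in[\bar w,2\bar w]$, where $\bar g\ge40$ and $\bar w\ge6K\bar gb$. Suppose also that each player, if it slept until $t_0$, would then have $|c-\ell|\le w$ and $c<3\ell$ for its own parameters. Then the cycle ends by $t_0+O(K\bar gb)$ and contains $O(K\bar w/\bar g+K\bar gb)$ mismatched rounds.*

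*Proof.* We first show that nobody wakes before $t_0$. By Lemma B.3 the homes are distinct, and probes visit only the bus, so rule 1 does not fire. Once the pointers have settled, and until someone wakes, players change arms only between blocks. Each other player does so at most twice within a given block. A sleeper thus sees at most $2(K-1)$ changes, and rule 2 does not fire. Rule 3 is excluded by the hypothesis and the flags.

After the first $60b$ rounds and before $t_0$, mismatches therefore occur only during probes. A player's probes are at least $\bar gb$ ticks apart, and they start with $c\in[0,w]\cup[\ell-w,\ell+w]$. There are at most $6\bar w/(\bar gb)+2$ of them, each lasting at most $2b$ rounds. Over all players, they cost $O(K\bar w/\bar g+Kb)$.

Now consider a SLEEP block starting in $[t_0,t_0+\bar w]$. If the sleep began before $t_0$, then $c\ge\ell-w$. If it began later, then $c\le\bar w\le w$. So any $2\bar g$ consecutive such blocks include a probe. Apply Lemma B.2 in the bus's order with $H=2\bar g$. This is justified because the whole induction takes at most

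$$2(K-1)(2\bar g+31)b\le6K\bar gb\le\bar w$$

rounds. By then the root has called or everyone is waiting. In the latter case the root calls within $O(Kb)$ more rounds. ∎

### B.4. Combining the Auxiliary Results

Write $\phi=\phi(T/N)\ge1$, and choose

$$b=b_T,\quad \ell=40b+\lceil\phi\rceil,\quad \omega=\delta(2\ell),\quad g=40+\big\lceil\sqrt{\omega/b}\,\big\rceil,\quad w=\omega+6Kgb.$$

We check the hypothesis of Lemma B.4. At $t_0$ the root's counter lies in $[\ell,\ell+b)$, so by (G1) it has slept for at most $2\ell$ rounds. By Lemma B.3, every other sleep began within $34b$ rounds of the root's. By (G1), every counter at $t_0$ is thus within $\omega+35b\le w$ of $\ell$. It is also at most $2\ell+34b<3\ell$.

Each complete cycle therefore lasts at least $\ell$ rounds and costs $O(K\sqrt{\omega b}+K^2b)$. The rounds with active players split into at most $2N$ calm intervals. By (2), each interval has $O(K\ell)$ rounds outside complete cycles. Failure of the good event contributes at most 1. Hence

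$$\mathrm{Mis}(T)=O\Big(NK\ell+\frac T\ell\big(K\sqrt{\omega b}+K^2b\big)\Big).\tag{3}$$

We have $\ell=O(b\phi)$ and $T/\ell\le\sqrt{NT}\le N\phi$. The remaining term depends on the stall model.

- For random stalls, $\sqrt{\omega b}=O\big(b+b(\rho\ell)^{1/4}\big)$. Since $\ell\ge\rho^{1/7}(T/N)^{4/7}$, we get $T(\rho\ell)^{1/4}/\ell\le N\phi$.
- For adversarial stalls, $\sqrt{\omega b}=O\big(b+b\sqrt{\rho\ell}\big)$. Since $\ell\ge\rho^{1/3}(T/N)^{2/3}$, we get $T\sqrt{\rho\ell}/\ell\le N\phi$.

In both cases (3) is $O(K^2bN\phi)=O(K^5\Lambda^2N\phi)$. ∎

## C. Proofs of Theorems 5.2 and 5.3

*Proof of Theorem 5.2.* Keep the parameters of Appendix B.4, and let $n_0=\lceil2\Lambda/\Delta^2\rceil$. A player uses an arbitrary fixed ranking until it has observed $n_0$ utilities from every arm. It then *finishes*, and from then on ranks the arms by the means of their first $n_0$ samples. By Hoeffding's inequality, all finished rankings are correct except with probability $2NKe^{-\Lambda}\le1/T$.

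Let $E$ be the number of rounds with an arm error. Delete these rounds, and cut the horizon at each population change and each time a player finishes. This leaves $O(N+E)$ calm intervals. Appendix B applies to all of them, although their endpoints are random, because its analysis is deterministic on the good event.

By Lemma B.3(a) and (G2), every active player samples every arm just before each valid call. So at most $Nn_0$ valid calls occur while an unfinished player is present. By (2), the calm intervals with an unfinished player have total length $O((N+E+Nn_0)K\ell)$. In all other calm intervals, the cycles restore the true POSM.

Thus (3) holds with its first term replaced by $(N+\mathbb E[E]+Nn_0)K\ell$. Since $\mathbb E[E]=O(NK\Lambda/\Delta^2)$, this term is $O(K^2b\Lambda\Delta^{-2}N\phi)$, which gives the theorem. ∎

*Proof of Theorem 5.3.* Let $A$ be two plus the player's tick count. At the start of each block, the player takes the block size $b_{A^2}$, which is the value from Appendix B.1 for horizon $A^2$. At the start of each sleep, it sets

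$$\ell=A,\qquad w=\sqrt A\,\ln A,\qquad g=40+\lceil A^{1/4}\rceil.$$

Let $\Gamma=7^{2K+2}$. Let $n_1$ be the least integer, above a large constant depending on $K$ and $T_{\rm stable}$, such that the good event for horizon $\Gamma n$ holds for every $n\ge n_1$. These events fail with probability at most $n^{-4}$, so $\mathbb E[n_1]$ is bounded in terms of $K$ and $T_{\rm stable}$.

For $n\ge n_1$, the interval $[n,\Gamma n]$ is calm, and every block meeting it starts with $A\in[n/2,\,2\Gamma n]$. Block sizes grow only as $\ln^2A$. They therefore lie in $[b,4b/3]$ for some $b\ge b_{\Gamma n}$, and Lemmas B.2–B.4 apply in this interval.

*Recovery.* Take $n=2n_1$. By (G1), a sleep begun by time $s\ge n$ ends by time $6s$. The argument for (2) waits for at most $2K$ sleeps in succession, plus a polylogarithmic number of other rounds. It therefore gives a valid call between $2n_1$ and $2\Gamma n_1$.

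*Maintenance.* Consider a cycle starting at $t\ge2n_1$, and take $n=\lfloor t/2\rfloor$. By (G1) and Lemma B.3, the players fall asleep with values of $A$ that differ by

$$O\big(T_{\rm stable}+\sqrt{t\log(\Gamma t)}+b\big)=o(\sqrt t\,\ln t).$$

The same bound applies to the differences between their counters at $t_0$. Hence $|c-\ell|\le w$ and $c<3\ell$ for every player. Until $O(Kgb)$ rounds after $t_0$, all values of $A$ remain within a factor $2+o(1)$ of each other. So the values of $g$, and those of $w$, vary by a factor less than 2, and $w$ exceeds $6Kgb$.

By Lemma B.4, the cycle has

$$O(Kw/g+Kgb)=O\big(K^4t^{1/4}\log^2(Kt)\big)$$

mismatched rounds. It ends between $3t/2$ and $3t$. The starting times of cycles thus grow geometrically, and their costs sum to $O(K^4T^{1/4}\log^2(KT))$. Adding $2\Gamma\,\mathbb E[n_1]$ for the initial rounds completes the proof. ∎
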